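# The Critical Bias of Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

The two outputs of robust principal component analysis (PCA) ought to agree. The subspace should be the PCA of the non-outliers, and the non-outliers should be the points within a cutoff distance $\delta$ of that subspace. The bias method reduces centered PCA to uncentered PCA by appending a constant $b$ to every point. We ask how the bias affects the cost of reaching agreement, and find a sharp threshold at $b=\delta$. If $b>\delta$, correcting one point at a time succeeds within $n^2/(1-\delta/b)^2$ corrections, for any $n$ points, in any dimension and at any rank. For every fixed ratio $b/\delta<1$ the problem is PLS-hard, and every order of corrections can take exponentially long. Centering therefore makes the problem easier: the centered variant needs at most $n^2$ corrections, while the uncentered variant is hard already at rank one.

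CCS Concepts: • **Computing methodologies** → **Principal component analysis**; • **Theory of computation** → **Problems, reductions and completeness**.

Additional Key Words and Phrases: Robust PCA, Bias Method, Centering, Local Search, PLS.

## 1 INTRODUCTION

Robust PCA fits a low dimensional model to data that contains outliers. See the survey [12]. In the uncentered variant the model is a linear subspace, and in the centered variant it is an affine subspace. In both, the model depends on the outliers and the outliers depend on the model. A common response is to alternate between fitting and reclassifying until the two agree. See, e.g., [6, 15].

The centered variant is usually regarded as the more difficult one, because the center is an additional unknown [1, 6, 14]. He, Wan, Jin, and Schweitzer [6] remove this "chicken and egg" difficulty with their bias method, first described in [7]. They append a large value $b$ to each column of the data matrix $X$, and run an uncentered algorithm on the resulting matrix $X_b$ with one extra component. Their analysis concerns the effect of $b$ on accuracy. We ask about its effect on complexity:

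> *How does the difficulty of finding outliers that agree with their own PCA depend on the bias?*

We identify outliers by a cutoff $\delta$ on the distance to the model, as in truncated least squares fitting [19], whereas [6] prescribes their number. The cutoff gives a length with which the bias can be compared.

Our main contribution is a threshold at $b=\delta$. Above it, a simple iteration needs only quadratically many steps. Below it, finding any solution at all is PLS-hard, which means that a polynomial algorithm would solve every polynomial local search problem [9]. The transition occurs within an inverse polynomial distance of $b/\delta=1$. One consequence is that the bias method has no efficient converse for this problem, unless all of PLS is tractable.

Figure 1 shows the mechanism. With a small bias, a point at the cutoff can be orthogonal to the fitted subspace, and reclassifying it achieves nothing. With $b>\delta$, every point at the cutoff pulls on the subspace.

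| $b$ | columns of $X_b$ | objective before | objective after |
|---|---|---|---|
| 12 | $(16,12)^T,\ (-9,12)^T$ | 225 | 225 |
| 30 | $(0,30)^T,\ (15,30)^T$ | 225 | 105.5 |

Fig. 1. Two examples with $\delta=15$. A line through the origin is fitted to the first point. The second point lies exactly at the cutoff and is then accepted as a non-outlier. The objective is defined in (1).

Related questions have been studied for other problems. The *global* optimum of PCA with outliers is known to be hard to compute [3], but this says nothing about merely reaching agreement. Lloyd's method for k-means can take exponentially many steps [20], and finding a local optimum for Hartigan's method is PLS-complete [13]. The closest precedents for our upper bound are the finite termination of mean shift with a cutoff [8], which is our centered variant at rank zero, and the observation behind Hartigan's method that moving one point yields an extra gain by displacing a mean [18]. We show that a bias above the cutoff forces such a gain at every rank. We know of no earlier result in which the bias, or centering, changes the complexity of the problem in this way.

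### Paper organization

Section 2 defines the problem. Section 3 treats a bias above the cutoff, and Section 4 a bias below it. Section 5 discusses implementation. Two auxiliary constructions are given in the appendix.

## 2 THE CONSISTENT VARIANTS

Let $X=(x_1,\dots,x_n)$ be an $m\times n$ data matrix, and let $\delta>0$. For a model $V$, let $e_i(V)$ be the squared distance from point $i$ to $V$. For a set $S$ of non-outliers define

$$E(S)=\min_V\sum_{i\in S}e_i(V),\qquad \Phi(S)=E(S)+\delta^2(n-|S|).\tag{1}$$

A minimizer $V$ is called a *fit* of $S$. Given a fit, point $i$ is *misclassified* if $i\in S$ and $e_i(V)>\delta^2$, or if $i\notin S$ and $e_i(V)\le\delta^2$. The set $S$ is *consistent* if it has a fit with no misclassified point. A consistent set with $k$ outliers is a fixed point of the k-means style iteration of [6] for that $k$.

A *round* reclassifies a nonempty set of misclassified points and refits. A *move* is a round that reclassifies one point. A *full round* reclassifies all misclassified points.

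### The uncentered and the centered variants

At rank $r$, the model ranges over the $r$ dimensional linear subspaces in the uncentered variant, and over the $r$ dimensional affine subspaces in the centered variant.

### The biased variant

This is the uncentered variant at rank $r+1$, applied to the columns $y_i=\binom{x_i}{b}$ of $X_b$. We write $u_b$ for the unit vector of the appended coordinate. When $b=0$ this is just the uncentered variant for $X$ at rank $r+1$.

## 3 A BIAS ABOVE THE CUTOFF

**Algorithm 1:** Computing a consistent set.

**Goal:** find non-outliers that agree with their own PCA.

**Input:** $X$, $r$, $\delta$, a bias $b>\delta$, and any $r+1$ dimensional subspace $V_0$ of $\mathbb R^{m+1}$.

**Output:** a consistent set $S$ for the biased variant.

**Step 1.** Form $X_b$ and set $S=\{i:e_i(V_0)\le\delta^2\}$.

**Step 2.** Compute a fit of $S$.

**Step 3.** If no point is misclassified, return $S$. Otherwise reclassify any one misclassified point and go to Step 2.

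### 3.1 Correctness

**Theorem 1:** Algorithm 1 stops after at most $n^2/(1-\delta/b)^2$ moves. The same algorithm applied to the centered variant stops after at most $n^2$ moves.

After Step 1 we have $0\le\Phi(S)\le n\delta^2$, so the theorem follows from the next lemma.

**Lemma 1:** In the biased variant with $b>\delta$, every move decreases $\Phi$ by at least
$$g=\frac{\delta^2}{n}\Big(1-\frac\delta b\Big)^2 .$$
In the centered variant every move decreases $\Phi$ by at least $\delta^2/n$.

**Proof:**

1. Let $P$ be the orthogonal projector on the fit of $S$, and let $B=\sum_{i\in S}y_iy_i^T$. A fit is spanned by eigenvectors of $B$, so $PB=BP$. Let $\rho_i=y_i-Py_i$ be the residual, so that $e_i=\|\rho_i\|^2$. Let $a_i=u_b^TPy_i$ be the reconstructed bias of point $i$. Then
$$a_i\ge b-\|\rho_i\|,\qquad \sum_{i\in S}a_i\rho_i=(I-P)BPu_b=0,$$
$$A:=\sum_{i\in S}a_i^2=u_b^TPBPu_b\le u_b^TBu_b=|S|\,b^2 .$$

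2. For any vector $w$, the points $Py_i+a_iw=(I+wu_b^T)Py_i$ lie in one subspace of dimension at most $r+1$. The error of point $i$ for this subspace is at most $\|\rho_i-a_iw\|^2$. By Step 1,
$$\sum_{i\in S}\|\rho_i-a_iw\|^2=E(S)+A\|w\|^2 .$$

3. Suppose $j$ is inserted. Then $e_j\le\delta^2$, $a_j\ge b-\delta$, and $|S|\le n-1$. Taking $w=a_j\rho_j/(A+a_j^2)$ gives
$$E(S\cup\{j\})\le E(S)+\frac{e_jA}{A+a_j^2}.$$
Hence $\Phi$ decreases by at least
$$\frac{\delta^2a_j^2}{A+a_j^2}\ \ge\ \frac{\delta^2(b-\delta)^2}{(n-1)b^2+(b-\delta)^2}\ \ge\ g .$$

4. Suppose $j$ is removed, so that $s=\|\rho_j\|>\delta$. Put $\ell=a_j^2/(nb^2)$ and take $w=-a_j\rho_j/(nb^2)$. Then
$$E(S\setminus\{j\})\le E(S)+\ell e_j-(1+\ell)^2e_j\le E(S)-(1+\ell)e_j .$$
Hence $\Phi$ decreases by at least
$$s^2-\delta^2+\frac{\delta^2\max(b-s,0)^2}{nb^2}.$$
This equals $g$ at $s=\delta$. For $s\ge\delta$ its derivative is at least $2\delta-2\delta^2/b>0$.

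5. In the centered variant the residuals over $S$ sum to zero. Translating the fit by $w$ gives the identity of Step 2 with $a_i=1$ and $A=|S|$. An insertion gains at least $\delta^2/(|S|+1)\ge\delta^2/n$, as in Step 3. For a removal, $w=-\rho_j/n$ gives a gain of at least $(1+1/n)e_j-\delta^2\ge\delta^2/n$. ■

## 4 A BIAS BELOW THE CUTOFF

**Theorem 2:** For every fixed rational ratio $b/\delta\in[0,1)$, finding a consistent set for the biased variant, given $X$ and $r$, is PLS-hard. The reduction is also polynomial in $1/(1-b/\delta)$ and in the bit length of the ratio. The uncentered variant is PLS-hard at every fixed positive rank.

The next theorem needs no complexity assumption.

**Theorem 3:** In each of the following cases and for every $p$, there is an input of size polynomial in $p$ that requires at least $2^p-1$ rounds, starting from the PCA of the entire data.

1. Arbitrary rounds, for the biased variant with a fixed rational $b/\delta\in[0,1)$, or for the uncentered variant at a fixed positive rank.
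2. Full rounds at a fixed $r\ge1$, for the centered variant or for the biased variant with any $b>\delta$.

Part 2 explains why Algorithm 1 corrects only one point at a time.

### 4.1 Encoding threshold systems as data

A *threshold system* consists of a rational positive semidefinite $N\times N$ matrix $Q$ with positive diagonal, a rational vector $\theta$, and a rational tolerance $\epsilon>0$. A vector $z\in\{0,1\}^N$ is *stable* if for every $j$

$$z_j=1\ \Rightarrow\ (Qz+\theta)_j\ge-\epsilon,\qquad z_j=0\ \Rightarrow\ (Qz+\theta)_j\le\epsilon .$$

We encode such a system by $N$ *node points* $y_1,\dots,y_N$ and additional points called *anchors*. For a set $S$, let $z_j=1$ if $S$ contains node point $j$, and $z_j=0$ otherwise. By scaling we take $\delta=1$.

**Lemma 2:** Given a threshold system and a rational $b\in[0,1)$, one can construct a rational matrix $X_b$, a rank $d=r+1$, and a number $L>0$ with these properties:

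- **(a)** Every consistent set contains all the anchors.
- **(b)** If $S$ contains all the anchors, its fit is unique, no anchor is misclassified, and every node point satisfies
$$\Big|\tfrac L2(1-e_j)-(Qz+\theta)_j\Big|<\epsilon .\tag{2}$$

The construction takes time polynomial in the input length and in $1/(1-b)$. If $b=0$, any fixed $d\ge1$ may be prescribed.

We use two standard facts about symmetric matrices [10, Chapter II]. The implied constants are absolute.

- **(P1)** Let $\Pi$ be an orthogonal projector and let $\|\Delta\|\le L/4$. The projector on the leading $\operatorname{rank}(\Pi)$ eigenvectors of $L\Pi+\Delta$ is
$$\Pi+\big(\Pi\Delta(I-\Pi)+(I-\Pi)\Delta\Pi\big)/L+O(\|\Delta\|^2/L^2).$$
- **(P2)** If the gap after the $d$-th largest eigenvalue is at least 1, a perturbation of norm $\eta\le1/4$ changes the leading rank $d$ projector by $O(\eta)$.

**Proof:** Rescale the system so that $Q_{jj}\le1$ for all $j$. Write $Q_{jl}=g_j^Tg_l$ with $g_j\in\mathbb R^N$. The node points will have norm at most 2, which is all that Steps 1–4 use about them.

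1. *The anchors.* Use orthonormal axes $u_1,\dots,u_N,u_a,u_c,u_b$, where the first $N$ span $\mathbb R^N$. Let $d=N+1$. Put $h_0=0$ and $h_t=\frac12(\frac32)^{t-1}$ for $t\ge1$. Let $T$ be the first index with $h_T\ge2/(1-b)$, and define
$$c_t=h_tu_a+bu_b,\quad \sigma=\frac{1-b}4,\quad \lambda=1+\frac1{4h_T},\quad A=\Big\lceil\frac{8\cdot128^TN}{\sigma^2}\Big\rceil .$$
The *light* anchors are $128^{t+1}N$ copies of $c_t$, for $0\le t<T$. The *heavy* anchors are $A$ copies of $c_T$ and $A$ copies of each point
$$c_T\pm\tfrac12\lambda^su_l,\qquad 1\le l\le N,\quad 0\le s\le H .$$
The integer $H$ is chosen in Step 7.

2. For $s<t$ we have
$$c_s=\frac{h_s}{h_t}c_t+\Big(1-\frac{h_s}{h_t}\Big)bu_b .\tag{3}$$
So for any subspace containing $c_t$, the node points and the copies of $c_0,\dots,c_{t-1}$ have total error at most
$$4N+N\sum_{s=1}^t128^s\le8\cdot128^tN .\tag{4}$$
The $d$ dimensional span of $c_T$ and $\mathbb R^N$ contains all heavy anchors. Thus $E(S)\le\sigma^2A$ for every $S$. In particular, a heavy anchor whose copies all belong to $S$ is within $\sigma$ of any fit of $S$.

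3. *A consistent set contains a heavy anchor.* In a consistent set, copies of a point are classified together. Also $c_0\in S$, since $\|c_0\|<1$. Suppose $S$ has no heavy anchor, and let $t<T$ be the last index with $c_t\in S$. By (4), $c_t$ is within $1/4$ of the fit. Now $c_1=c_0+\frac12u_a$, and $c_{t+1}=\frac32c_t-\frac b2u_b$ for $t\ge1$. So $c_{t+1}$ is within $7/8$ of the fit and belongs to $S$, a contradiction.

4. *A consistent set contains all anchors.* Let $y\in S$ be heavy, and let $y'$ be obtained by changing its exponent $s$ by one. Then $y'=\lambda^{\pm1}y+(1-\lambda^{\pm1})c_T$ is within $2\sigma+\frac12\le1$ of the fit, so $y'\in S$. Membership also passes in both directions between $c_T$ and $c_T\pm\frac12u_l$, since $\sigma+\frac12\le1$. Hence all heavy anchors belong to $S$. By (3), every light anchor is within $\sigma+b\le1$ of the fit. This proves (a). Step 2 and (3) also show that no anchor is misclassified when $S$ contains them all.

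5. *The node points.* The second moment matrix of the anchors is block diagonal. It equals $LI$ on $\mathbb R^N$, where $L=\frac A2\sum_{s=0}^H\lambda^{2s}$. It vanishes on $u_c$, and has a $2\times2$ block on the span of $u_a,u_b$.

   Let $v,w$ be unit eigenvectors of that block for its larger and smaller eigenvalues. The larger is at least $A$. By Step 2 the smaller is some $\mu\le\sigma^2A$. Therefore $|w^Tc_T|\le\sigma$, which gives $|w^Tu_a|\le(1-b)/2$ and $|w^Tu_b|\ge(1+b)/2$. So $\kappa=b/(w^Tu_b)$ satisfies $1-\kappa^2\ge(1-b)/2$. For large $L$, define
$$y_j=p_j+q_j,\qquad p_j=g_j,\qquad q_j=\kappa w+\sqrt{1-\kappa^2-2\theta_j/L}\;u_c .$$
The last coordinate of $y_j$ is $b$, and $\|q_j\|^2=1-2\theta_j/L$.

6. *The fit.* Suppose $S$ contains all anchors. The node points are orthogonal to $v$, so $v$ is still an eigenvector, with eigenvalue at least $A$. On $v^\perp$ the second moment matrix is $L\Pi+\Delta$, where $\Pi$ projects on $\mathbb R^N$ and
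$$\Delta=\mu ww^T+\sum_lz_ly_ly_l^T,\qquad \|\Delta\|\le A/8 .$$
For $L\ge A$, the top $d$ eigenvalues are thus at least $A$ and the others are at most $A/8$. The fit is unique, and (P1) gives
$$e_j=\|q_j\|^2-\frac2L\sum_lz_l\,(p_j^Tp_l)(q_l^Tq_j)+O(A^2/L^2).\tag{5}$$

7. We have $(p_j^Tp_l)(q_l^Tq_j)=Q_{jl}+O(\|\theta\|_\infty/L)$. The left side of (2) is therefore $O((A^2+N\|\theta\|_\infty)/L)$. The number $A$ is polynomial in $N$ and $1/(1-b)$, while $L\ge\lambda^{2H}$. So a polynomially large $H$ makes this error less than $\epsilon/2$.

   Finally, round the coordinates of the node points, other than the bias, to polynomially many bits. They can be computed from a rational $LDL^T$ factorization and square roots. By (P2), inequality (2) survives the rounding.

8. *Prescribed rank when $b=0$.* Use axes $u_1,\dots,u_d$, and place the $g_j$ in a copy of $\mathbb R^N$ orthogonal to them. The anchors are $A=64N$ copies of each $2^su_l$, for $1\le l\le d$ and $0\le s\le H$.

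   Now $E(S)\le4N$ for every $S$. An anchor whose copies are all in $S$ is thus within $1/4$ of the fit, and its double is within $1/2$. Each $u_l$ is within 1 of every subspace. This proves (a) by induction on $s$, and also the claim about anchors in (b). Put $L=A\sum_s4^s$ and
$$p_j=\|g_j\|\,u_1,\qquad q_j=\sqrt{1-2\theta_j/L}\;g_j/\|g_j\| .$$
Let $\Pi$ project on the span of the anchors, and let $\Delta=\sum_lz_ly_ly_l^T$. Then (5) and Step 7 apply unchanged. ■

### 4.2 Proofs of the lower bounds

**Proof of Theorem 2:** By Lemma 2, the vector $z$ of any consistent set is stable. By Theorem A in the appendix, finding a stable vector is PLS-hard. ■

**Proof of Theorem 3:**

1. Take the system of Theorem B in the appendix. Replace $z$ by $\mathbf 1-z$ and $\theta$ by $-\theta-Q\mathbf 1$. This negates $Qz+\theta$, so the long runs now start at $z=\mathbf 1$. Apply Lemma 2. Starting with no outliers, the anchors never leave. By (2), the misclassified points are exactly the wrong coordinates of Theorem B. This proves Part 1.

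2. Take the dataset of Step 8 with $d=r$, and adjoin the negative of every point. Let $S$ be symmetric and contain the anchors. Its mean is zero, so its centered errors equal the previous uncentered errors.

   In the biased variant, $u_b$ is an eigenvector with eigenvalue $|S|b^2\ge2A$. Of the other eigenvalues, $r$ are at least $2A$ and the rest are at most $A/4$. So the errors are again the same. Full rounds preserve symmetry, which proves Part 2. ■

## 5 PRACTICALITY

The bias recommended in [6] is $b=10\|X\|_F$. For any cutoff $\delta\le\|X\|_F$, Theorem 1 then gives fewer than $1.24n^2$ moves. Even $b=2\delta$ gives at most $4n^2$. These bounds involve no spectral gap, no general position assumption, and no limit on the size of the outliers.

Exact eigenvectors are not required. Start from $S=\emptyset$. Compute $\Phi$ to within $g/8$ for $S$ and for the $n$ sets that differ from it in one point, and accept any change whose computed gain is at least $g/2$. Each accepted change truly gains at least $g/4$. When none is accepted, every true gain is less than $g$, so $S$ is *exactly* consistent by Lemma 1. For rational input, this takes time polynomial in the input length and in $1/(1-\delta/b)$. The same argument solves the centered variant in polynomial time.

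Full rounds can still be used. If each iteration takes the better of a full round and one move, the bounds of Theorem 1 continue to hold.

Our results are worst case statements, and we report no experiments. The hard datasets use an exponential range of magnitudes.

## 6 CONCLUDING REMARKS

The bias was introduced to center the data. It also determines whether outliers that agree with their own PCA can be found efficiently. The problem is tractable when the bias exceeds the cutoff by an inverse polynomial fraction, and PLS-hard when it falls short by such a fraction.

In particular, unless every PLS problem has a polynomial algorithm, no polynomial time transformation reduces the search for an uncentered consistent set to the search for a centered one. This holds even if the transformation may change the dimension, the rank, and the number of points.

We do not settle the case $b=\delta$. Our reduction for $0<b<\delta$ uses a growing rank, so fixed rank in that range also remains open. Finally, Theorem 1 prescribes the cutoff. It promises neither a particular number of outliers nor a global optimum.

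## 7 APPENDIX: HARD THRESHOLD SYSTEMS

This appendix proves the two auxiliary results used in Section 4. Simulating a circuit by rapidly decreasing weights is a technique of Krentel [11], also used in [16]. The graph below is the usual consistency graph [2]. Hardness of equilibria with relative tolerances appears in [17], and long runs in symmetric threshold networks appear in [4, 5]. The additional requirement here is that $Q$ be positive semidefinite.

**Notation.** A *network* has $N_0$ nodes, a scale $\sigma_\alpha\ge1$ for each node $\alpha$, and a multilinear quadratic energy $\mathcal H(z)$. Its gradient is $f=Wz+\theta$, where $W$ is symmetric with zero diagonal. We call $f_\alpha$ the *field* of $\alpha$. For a positive diagonal matrix $D$, diagonal dominance after rescaling shows that $W+D$ is positive semidefinite whenever

$$|W_{\alpha\alpha'}|\le\sqrt{D_\alpha D_{\alpha'}}\,/N_0\quad\text{for all }\alpha\ne\alpha' .\tag{6}$$

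**Definition A:** Declare each node *hard*, with values in $\{0,1\}$, or *soft*, with values in $[0,1]$. An *equilibrium* is an assignment in which $z_\alpha>0$ implies $f_\alpha\ge-\sigma_\alpha/100$, and $z_\alpha<1$ implies $f_\alpha\le\sigma_\alpha/100$.

**The source problem.** Write each solution of a PLS maximization problem as its value followed by the solution itself. The problem then has the following form. A circuit with gates of fan-in two recognizes the *valid* strings in $\{0,1\}^p$. We are given a valid string $\xi^\circ$ and a polynomial time map $\mathrm{next}$ from valid strings to valid strings. We must find a valid $\xi$ with $\mathrm{next}(\xi)\le\xi$ in lexicographic order.

Form a graph whose vertices are divided into groups. Input bit $i$ has the group $\{[i,0],[i,1]\}$ of its two values. Each gate has the group of correct assignments to its wires, with the circuit output required to be 1. Join two vertices if they disagree on a wire. If there are $q$ groups, independent sets have size at most $q$. Those of size $q$ correspond to the valid strings $\xi$, and we denote them by $I(\xi)$.

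**The network.** It consists of a controller and $p$ ladders. Its node count $N_0$ does not depend on the weights, and we put $\Gamma=(400N_0)^2$.

The *controller* is a circuit of $G$ NAND gates, numbered in topological order. It receives $p$ vertex sets as indicator vectors. When each is empty or of the form $I(\xi)$, it finds the largest string $\xi^*$ among these strings and $\xi^\circ$. It outputs $I(\mathrm{next}(\xi^*))$, using a distinct gate for each vertex. Gate $h$, with inputs $z',z''$, is a hard node of scale $\Gamma^{G+2-h}$. It contributes the energy
$$\Gamma^{G+2-h}z_h\big(\tfrac32-z'-z''\big).$$

*Ladder* $i$ has layers $t=1,\dots,G+2(p-i)$. Write $\tau=\Gamma^t$. A layer has a hard flag $F$ of scale $\Gamma^3\tau$. For each vertex $a$ it has a soft node $s_a$ of scale $\tau$, and a hard output $o_a$ of scale $\Gamma^2\tau$. Its input $\iota$ is the output of the previous layer, or of the controller if $t=1$. The outputs of the last layers feed the controller.

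Let $\beta_i$ be the last flag of ladder $i$. In ladder $i$, the *banned* vertices are $[i,0]$ and $[j,1-\beta_j]$ for $j<i$. The indicator $\chi_a$ of being banned is one of $0$, $1$, $\beta_j$, $1-\beta_j$. A layer contributes the energy

$$\begin{aligned}
&\tau\sum_as_a\big(\iota_a-\tfrac12\big)+\Gamma^2\tau\sum_ao_a\big(s_a+F-\tfrac32\big)+\Gamma^3\tau F\Big(\sum_as_a-q+\tfrac12\Big)\\
&\qquad-\Gamma^4\tau\Big(\sum_{\text{edges }aa'}s_as_{a'}+\sum_as_a\chi_a\Big).
\end{aligned}$$

**Lemma A1:** Every equilibrium of this network yields a solution of the source problem.

**Proof:**

1. The field of $s_a$ is
$$\tau\big(\iota_a-\tfrac12+\Gamma^2o_a+\Gamma^3F\big)-\Gamma^4\tau\Big(\chi_a+\sum_{a'\sim a}s_{a'}\Big).$$
So $s_a>0$ implies $\chi_a=0$ and $\sum_{a'\sim a}s_{a'}\le2/\Gamma$. If $s_a>2/\Gamma$, all its neighbors must therefore be zero. Its field is then an odd multiple of $\tau/2$ and at least $-\tau/100$, which forces $s_a=1$. Hence $J=\{a:s_a=1\}$ is independent, it has no banned vertex, and $s_a\le2/\Gamma$ outside $J$.

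2. Each hard node $\alpha$ has its own energy term, whose leading factor is $\sigma_\alpha z_\alpha$. All its other interactions have weight at most $2\sigma_\alpha/\Gamma$, so together they change its field by less than $\sigma_\alpha/10$. Also $0\le\sum_as_a-|J|<1/10$. It follows that every gate computes NAND, that $F=1$ exactly when $|J|=q$, and that a layer outputs $J$ if $F=1$ and the empty set otherwise.

3. Suppose the input of a layer is some $I(\xi)$ with no banned vertex. We claim that $F=1$. Otherwise all $o_a$ vanish. Nodes $s_a$ outside the input then have field at most $-\tau/2$, so they are zero. Those in the input then have field $\tau/2$, so they are one. This gives $|J|=q$, contradicting $F=0$. The layer therefore outputs some $I(\xi')$ with no banned vertex.

4. Let $\beta=\beta_1\cdots\beta_p$. If $\beta_i=1$, ladder $i$ supplies a valid string beginning with $\beta_1\cdots\beta_i$. Taking the last such $i$ shows that $\xi^*\ge\beta$. This inequality is trivial if there is no such $i$.

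5. Suppose $\zeta=\mathrm{next}(\xi^*)>\xi^*$. Then $\zeta>\beta$. At their first difference $i$ we have $\zeta_i=1$ and $\beta_i=0$. Thus $I(\zeta)$ has no vertex banned in ladder $i$. Applying Step 3 to successive layers gives $\beta_i=1$, a contradiction. So $\xi^*$ is a solution. ■

**Theorem A:** Finding a stable vector of a threshold system is PLS-hard.

**Proof:**

1. In the network above, put $D_\alpha=\sigma_\alpha/200$ for hard nodes and $D_\alpha=\Gamma^9\sigma_\alpha$ for soft nodes. Two interacting hard nodes have scales that differ by a factor of at least $\Gamma$, and their weight is at most twice the smaller scale. A soft node of scale $\tau$ interacts only with nodes of scale at least $\tau$, with weight at most $\Gamma^4\tau$. So (6) holds.

2. Replace node $\alpha$ by binary variables $(\alpha,l)$, $1\le l\le M_\alpha$. Here $M_\alpha=1$ for hard nodes, and $M_\alpha=M=200\Gamma^9$ for soft nodes. Define
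$$Q_{(\alpha,l),(\alpha',l')}=\frac{(W+D)_{\alpha\alpha'}}{M_\alpha M_{\alpha'}},\qquad \theta_{(\alpha,l)}=\frac{\theta_\alpha-D_\alpha l/M_\alpha}{M_\alpha},\qquad \epsilon=\frac1{200M}.$$
This is a threshold system of polynomial size.

3. Given a stable vector, let $k_\alpha$ of the variables of $\alpha$ equal one, and put $z_\alpha=k_\alpha/M_\alpha$. The quantity tested for stability at $(\alpha,l)$ is
$$\frac1{M_\alpha}\Big(f_\alpha+\frac{\sigma_\alpha}{200}(k_\alpha-l)\Big).$$
If $z_\alpha<1$, some variable with $l\le k_\alpha+1$ is zero, so $f_\alpha\le\sigma_\alpha/100$. If $z_\alpha>0$, some variable with $l\ge k_\alpha$ is one, so $f_\alpha\ge-\sigma_\alpha/100$. Thus $z$ is an equilibrium, and Lemma A1 applies. ■

### 7.1 A system with only long runs

Call coordinate $j$ *wrong* if $z_j=0$ and $(Qz+\theta)_j>0$, or if $z_j=1$ and $(Qz+\theta)_j<0$. A round flips a nonempty set of wrong coordinates.

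**Theorem B:** For every $p$ there is a threshold system of size polynomial in $p$, with $\epsilon=1/4$, in which every run from $z=0$ needs at least $2^p-1$ rounds before no coordinate is wrong. Throughout the run, all entries of $Qz+\theta$ have absolute value at least $1/2$.

**Proof:**

1. Use $p$ levels of four nodes, $z_{j1},\dots,z_{j4}$. Put $N_0=4p$ and $\Gamma=(8N_03^p)^2$. In lexicographic order, give the nodes the scales $\Gamma^{4p},\dots,\Gamma$. Level $j$ contributes the energy
$$\begin{aligned}
&8\sigma_{j2}z_{j2}(z_{j1}-\tfrac12)+8\sigma_{j3}z_{j3}(z_{j2}-1)+8\sigma_{j4}z_{j4}(z_{j3}-\tfrac12)\\
&+z_{j1}\Big(\tfrac12-\sum_{i>j}(1-z_{i4})\Big)+z_{j3}\Big(\tfrac12-\sum_{i>j}z_{i4}\Big)-8\sigma_{j1}z_{j1}\sum_{i<j}3^{j-i}(z_{i2}-z_{i4}).
\end{aligned}$$
Take $D_\alpha=\sigma_\alpha$ and $Q=W+D$. Then (6) holds.

2. The terms that do not carry the scale $\sigma_\alpha$ contribute less than $\sigma_\alpha/2$ to $(Qz+\theta)_\alpha$ in absolute value. Say that level $i$ is *resetting* if it is the first level with $z_{i2}\ne z_{i4}$, and $z_{i2}=1$. The following rules hold with margin at least $1/2$.
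   - Nodes 2 and 4 of a level want the values of nodes 1 and 3, respectively.
   - Node 3 wants 0 if node 2 is zero. If node 2 is one, node 3 keeps the value 1 once it has it. If node 2 is one and nodes 3 and 4 are zero, it wants 1 exactly when all later $z_{i4}$ are zero.
   - Node 1 wants 0 if an earlier level is resetting. If instead all earlier levels have $z_{i2}=z_{i4}$, it keeps the value 1 once it has it. In that case, if nodes 1 and 2 are zero, it wants 1 exactly when all later $z_{i4}$ are one.

3. Suppose that each level before $j$ is 0000 or 1111, and that levels $j,\dots,p$ are 0000. We claim that every run brings levels $j,\dots,p$ to 1111, that no earlier node is wrong before then, and that this takes at least $2^{p-j+1}-1$ rounds. The claim is vacuous for $j=p+1$.

4. For the induction step, the claim for $j+1$ first fills all later levels. Then level $j$ must pass through 1000 to 1100, where it is resetting. Each later level now passes through 0111, 0011, 0001, 0000. Only when all have finished can level $j$ pass through 1110 to 1111. No earlier node is wrong during these changes, because $z_{j4}=0$ until the last one.

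   The claim for $j+1$ then applies a second time. The total is at least $2(2^{p-j}-1)+1$ rounds. Taking $j=1$ proves the theorem. ■
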